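# Diversity of Temporal Modes Limits Acceleration in Gradient-Based Online Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a linear time-invariant gradient algorithm can track the minimizer of a quadratic when the coordinates of the minimizer oscillate at different frequencies and an unknown Hessian couples them. For every condition ratio $\kappa$, a linear matrix inequality gives the exact optimal rate $\rho^\star$ over matrix-valued filters of any order. We show that $1/(1-\rho^\star)=\frac{\gamma}{2}\sqrt\kappa+O(1)$, where $\gamma$ is an explicit effective number of modes that can be as small as the square root of the actual number. For $d$ coordinates carrying equally spaced sinusoids, the optimal time constant is of order $\min\{\kappa,\sqrt{d\kappa}\}$, and as $d\to\infty$ no filter improves on the non-accelerated rate. Periodic algorithms escape this limit.

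## I. Introduction

In many online decision problems, the optimizer is a large vector whose entries move in simple but different ways. The members of a formation may patrol with different periods, and the Fourier coefficients of a drifting image rotate at different speeds. The cost couples these entries, and often only its gradient can be measured.

For quadratics with condition ratio $\kappa$, the known limits on tracking depend on the motion through its number $n$ of modes. Let

$$\rho_{\rm GD}=\frac{\kappa-1}{\kappa+1},\qquad \rho_{\rm HB}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$$

be the static rates of gradient descent and the heavy-ball method. Van Scoy and Bianchin [1] proved the lower bound $\rho_{\rm GD}^{1/n}$ for filters of minimal order. Wu, Petersen and Shames [2] proved the lower bound $\rho_{\rm HB}^{1/n}$ for filters of any order under polynomial drift.

When the entries have different modes, [1] pools them into one model and applies the same scalar filter to every coordinate. We ask what pooling loses. With one sinusoid in each of $d$ coordinates we have $n=2d$, so the two rates above have time constants $1/(1-\rho)$ of about $d\kappa$ and $d\sqrt\kappa$. If the Hessian were diagonal, $\sqrt\kappa$ would suffice. For fixed $d$ and large $\kappa$, the true answer turns out to be $\sqrt{d\kappa}$.

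*Contributions.* We establish the following.

1. Two linear matrix inequalities (LMIs) in $n$ real unknowns characterize the optimal rate over all linear time-invariant (LTI) filters (Theorem 1). They lead to an effective number of modes that replaces $n$ (Theorem 2).
2. If each coordinate carries at most $\nu$ of the $n$ modes, an explicit filter achieves the rate $\rho$ that solves
$$\frac{1+\rho^n}{1-\rho^n}\cdot\frac{1+\rho^\nu}{1-\rho^\nu}=\kappa\tag{1}$$
(Theorem 3). This rate is exactly optimal for sampled periodic signals (Proposition 1).
3. For a bank of sinusoids, (1) is asymptotically sharp, uniformly in $d$. As $d\to\infty$, the optimal rate tends to $\rho_{\rm GD}^{1/\nu}$ (Theorem 4). The minimal-order bound of [1] thus becomes a limit for filters of every order.
4. Linear periodic algorithms achieve rates arbitrarily close to $\rho_{\rm HB}^{1/\nu}$ (Proposition 2), so time invariance can cost a factor of order $\sqrt\kappa$.

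*Related works.* Internal models were used to design online algorithms for quadratics in [3], and were shown in [4] to be necessary for exact tracking. The recent convex synthesis in [5] treats smooth strongly convex objectives. Like [1], it requires the filter to act identically on all coordinates. For such filters, optimizing the rate on quadratics is an instance of Tannenbaum's scalar gain-margin problem [6], as developed in [2], [7], [8]. That reduction diagonalizes the Hessian, and it is unavailable here because the filter and the Hessian do not commute.

Our method combines several ideas from robust control. Convexity in the multiplier and the controller jointly appears in [9], [10], and the construction of a multiplier from extreme phases goes back to [11]. Ringh et al. [12] showed that scalar phase multipliers are necessary for robustness against complex congruences. For real congruences, their necessity result concerns only the two extreme frequencies. We handle real Hessians by passing to the diagonal part of a transformed filter. To our knowledge, optimal rates for coordinate-dependent models have not been determined before.

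*Notation:* We write $\mathbb E_\rho=\{z:|z|>\rho\}\cup\{\infty\}$ and $T_\ell=T_\ell(\rho)=(1+\rho^\ell)/(1-\rho^\ell)$, so that (1) reads $T_nT_\nu=\kappa$. A star denotes the conjugate transpose, and $\|\cdot\|$ is the Euclidean or spectral norm.

## II. Problem Setup

The objective at time $k\in\mathbb N$ is $f_k(x)=\frac12x^\top Ax+b_k^\top x$ on $\mathbb R^d$. Its minimizer is $x_k^\star=-A^{-1}b_k$, and its gradient is $A(x-x_k^\star)$.

**Assumption 1 (Hessian).** The matrix $A$ is constant and unknown, and $\mu I\preceq A\preceq LI$ for known $0<\mu<L$. We set $\kappa=L/\mu$.

**Assumption 2 (Modes and their shapes).** We are given distinct $z_1,\dots,z_n$ on the unit circle and nonzero subspaces $U_1,\dots,U_n$ that together span $\mathbb C^d$. The set of pairs $(z_j,U_j)$ is closed under conjugation. The minimizer is an arbitrary sequence of the form

$$x_k^\star=\sum_{j=1}^n z_j^k\,\xi_j,\qquad \xi_j\in U_j.$$

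Let $\Pi_j$ be the orthogonal projector onto $U_j$, and set $m(z)=\prod_j(z-z_j)$ and $\nu=\|\sum_j\Pi_j\|$.

We call the model *coordinatewise* if each $U_j$ is spanned by standard basis vectors. Coordinate $i$ then has its own real model $m_i(z)$, whose $n_i$ roots are the modes it carries, and $\nu=\max_i n_i$. The pooled model has $U_j=\mathbb C^d$ for all $j$.

**Assumption 3 (Coupling).** One of the following holds.

- (a) The model is coordinatewise, all signals are real, and $A$ ranges over real symmetric matrices.
- (b) The model is arbitrary, signals may be complex, and $A$ ranges over Hermitian matrices.

Case (a) is our main setting. Case (b) also describes real problems with vector-valued coordinates (Remark 2).

**Assumption 4 (Filter).** The $\mathcal Z$-transforms of the iterates and of the minimizer satisfy $X=CA(X-X^\star)$, where $C(z)$ is a real rational, strictly proper $d\times d$ matrix.

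This is the algorithm class of [1], without the restrictions to minimal order and to multiples of the identity.

**Definition 1 (Optimal rate).** Let $\rho(C)$ be the supremum of $\limsup_k\|x_k-x_k^\star\|^{1/k}$ over all admissible $A$ and $x^\star$. The *optimal rate* is $\rho^\star=\inf_C\rho(C)$.

**Example 1 (Coordinates cannot be tuned separately).** Let $m_1=z-1$, $m_2=z+1$ and $J=\operatorname{diag}(1,-1)$, and consider

$$x_{k+1}=J\big((1+\beta)x_k-\alpha\nabla f_k(x_k)\big)-\beta x_{k-1}.\tag{2}$$

With Polyak's parameters $\beta=\rho_{\rm HB}^2$ and $\alpha=4/(\sqrt L+\sqrt\mu)^2$, the rate is $\rho_{\rm HB}$ for every diagonal $A$. Now let $A$ have diagonal entries $(L+\mu)/2$ and off-diagonal entries $(L-\mu)/2$. The closed-loop poles solve $z^2\pm2\mathrm i\rho_{\rm HB}z+\rho_{\rm HB}^2=0$, and the largest has modulus $(1+\sqrt2)\rho_{\rm HB}$. The method is therefore unstable when $\kappa>3+2\sqrt2$.

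**Problem 1.** Find $\rho^\star$, describe its dependence on the modes and their shapes, and construct filters that attain it.

## III. Preliminaries

Assumptions 1–4 hold throughout. We first change variables. Let $S_A=(I-CA)^{-1}$, write $S_\mu$ for $S_{\mu I}$, and define

$$Y=(I-\mu C)^{-1}(I-LC)=\kappa I-(\kappa-1)S_\mu.$$

This is a bijection between filters and real rational matrices with $Y(\infty)=I$. Its inverse is

$$C=(I-Y)(LI-\mu Y)^{-1}.\tag{3}$$

**Lemma 1 (Conditions for tracking).** For $\rho\in(0,1)$, we have $\rho(C)\le\rho$ if and only if both of the following hold.

- (L1) $Y$ has no pole in $\mathbb E_\rho$, and $Y(z_j)u=\kappa u$ for all $j$ and $u\in U_j$.
- (L2) $I-\Theta+Y(z)\Theta$ is invertible for all $z\in\mathbb E_\rho$ and $0\preceq\Theta\preceq I$, with $\Theta$ real in case (a).

*Proof.* The tracking error has transform $-S_A(z)\sum_j\frac{z}{z-z_j}\xi_j$, and its rate is the largest modulus of a pole. By linearity we may treat each term separately, taking real and imaginary parts in case (a). The $U_j$ span $\mathbb C^d$. Hence $\rho(C)\le\rho$ exactly when, for every $A$, the matrix $S_A$ has no pole in $\mathbb E_\rho$ and $S_A(z_j)U_j=0$ for all $j$.

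Write $A=\mu I+(L-\mu)\Theta$ and $M=I-\Theta+Y\Theta$. Then $I-CA=(I-\mu C)M$, so $S_A=M^{-1}S_\mu$. This proves sufficiency. Conversely, $A=\mu I$ gives (L1). Moreover,

$$M^{-1}=S_A(I-\mu C)=S_A-\mu(S_A-I)A^{-1}$$

has no pole in $\mathbb E_\rho$, which gives (L2). ∎

**Remark 1 (Shapes of $b_k$).** For pooled models, it makes no difference whether one models $b_k$ or $x_k^\star$ [1]. Here it does. If the subspaces $U_j$ constrain $b_k$, the same proof gives $S_\mu(z_j)A^{-1}U_j=0$ for every $A$. This forces $S_\mu(z_j)=0$, so that problem is equivalent to the pooled one.

Let $\mathcal P_\rho^d$ be the set of real rational $d\times d$ matrices $R$ with $R(\infty)=I$ that have no pole in $\mathbb E_\rho$ and satisfy $R+R^*\succ0$ there. The scalar class $\mathcal P_\rho=\mathcal P^1_\rho$ is closed under reciprocals.

Suppose $f$ is analytic on $\mathbb E_\rho$, has positive real part, and satisfies $f(\infty)=1$. By Herglotz's theorem,

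$$f(z)=\int\frac{z+\zeta}{z-\zeta}\,d\omega(\zeta)\tag{4}$$

for a probability measure $\omega$ on $|\zeta|=\rho$. We use two consequences.

- (H1) The coefficient of $z^{-\ell}$ in $f$ has modulus at most $2\rho^\ell$. In particular, $|f|\le T_1$ on the unit circle.
- (H2) For $|\eta|=1$, the mean of $\operatorname{Re}f$ over the roots of $z^\ell=\eta$ lies in $[1/T_\ell,T_\ell]$. Indeed, the mean of the kernel in (4) is $(\eta+\zeta^\ell)/(\eta-\zeta^\ell)$.

Call $a\in\mathbb C^n$ *symmetric* if its entries at conjugate modes are conjugate. Such vectors have $n$ real parameters. Let $\Lambda_\rho(a;U)$ be the matrix of the Hermitian form

$$2\|v_0\|^2+2\operatorname{Re}\sum_{j=1}^n(1+a_j)v_0^*v_j+\sum_{j,l=1}^n\frac{(\bar a_j+a_l)\,v_j^*v_l}{1-\rho^2z_j\bar z_l}\tag{5}$$

in $v_0\in\mathbb C^d$ and $v_j\in U_j$. We write $\Lambda_\rho(a)$ for the scalar case $d=1$.

**Lemma 2 (Tangential Nevanlinna–Pick theorem [13], [14]).** Let $a$ be symmetric. There is $R\in\mathcal P_\rho^d$ with $R(z_j)u=a_ju$ for all $j$ and $u\in U_j$ if and only if $\Lambda_\rho(a;U)\succeq0$.

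Here (5) is the Pick form at the nodes $\infty,z_1,\dots,z_n$. The classical theorem supplies a rational interpolant with $R+R^*\succeq0$. Averaging it with $\overline{R(\bar z)}$ makes it real, and the minimum principle makes the inequality strict.

## IV. The Optimal Worst-Case Convergence Rate

### A. Exact characterization

Our main result reduces the search over all filters to a convex problem.

**Theorem 1 (Optimal rate).** For $\rho\in(0,1)$, the following are equivalent.

- (i) $\rho\ge\rho^\star$.
- (ii) There are $q\in\mathcal P_\rho$ and $R\in\mathcal P^d_\rho$ such that $R(z_j)u=\kappa q(z_j)u$ for all $j$ and $u\in U_j$.
- (iii) There is a symmetric $a\in\mathbb C^n$ such that $\Lambda_\rho(a)\succeq0$ and $\Lambda_\rho(\kappa a;U)\succeq0$.

Under (ii), the filter (3) with $Y=R/q$ has rate at most $\rho$. For coordinatewise models, $R$ and $C$ can be taken diagonal.

*Proof.* Lemma 2 shows that (ii) and (iii) are equivalent. For coordinatewise models, replacing $R$ by its diagonal part preserves (ii).

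Assume (ii). Then $Y=R/q$ satisfies (L1). Suppose that $(I-\Theta)v+Y(z)\Theta v=0$ for some $z\in\mathbb E_\rho$. Multiplying by $q(z)v^*\Theta$ gives

$$q(z)\,v^*\Theta(I-\Theta)v+(\Theta v)^*R(z)(\Theta v)=0.$$

Taking real parts yields $\Theta v=0$, and hence $v=0$. Thus (L2) holds, and (i) follows.

Now assume (i), and fix $\rho'\in(\rho,1)$. Choose $C$ with $\rho(C)<\rho'$. Then (L1) and (L2) hold on a neighborhood of the closure of $\mathbb E_{\rho'}$.

*Step 1: The numerical range.* Take $\Theta=t\,vv^*$ with $\|v\|=1$ and $0<t\le1$. The matrix in (L2) has determinant $1-t+t\,v^*Yv$. Hence

$$v^*Y(z)v\notin(-\infty,0].\tag{6}$$

In case (b), this says that the numerical range of $Y(z)$ avoids $(-\infty,0]$.

In case (a), (6) is known only for real $v$. Dines's theorem [15] states that the image of $\mathbb R^d$ under a pair of real quadratic forms is convex. Apply it to the real and imaginary parts of $v^\top Y(z)v$. At each $z$, a convex combination $y=\sum_iw_iY_{ii}$ then equals $v^\top Y(z)v$ for some real $v$, so $y$ is never a negative real number. Since $y(\infty)=1$, the open mapping theorem shows that $y$ is never zero either.

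In case (a), we now replace $Y$ by its diagonal part. This preserves (L1), because the model is coordinatewise. The new numerical range is the convex hull of the $Y_{ii}(z)$.

In both cases, we have obtained a real rational $Y$ that satisfies (L1) and whose numerical range $\mathcal N(z)$ avoids $(-\infty,0]$.

*Step 2: The multiplier.* Let $\phi_-(z)$ and $\phi_+(z)$ be the minimum and maximum of $\{0\}\cup\arg\mathcal N(z)$, with arguments taken in $(-\pi,\pi)$. The set $\mathcal N(z)$ is convex by the Toeplitz–Hausdorff theorem. It follows that $\phi_+-\phi_-<\pi$, since otherwise a segment joining two of its points would meet $(-\infty,0]$.

The midpoint $\phi=(\phi_++\phi_-)/2$ is continuous and satisfies $\phi(\bar z)=-\phi(z)$. On $|z|=\rho'$ it is therefore a uniform limit of sine polynomials. These are the functions $\operatorname{Im}\psi$, where $\psi$ is a real polynomial in $1/z$ without constant term.

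For a close enough approximation, both $e^{-\psi}$ and $e^{-\psi}Y$ have positive definite Hermitian part on this circle. This remains true when $e^{-\psi}$ is replaced by a Taylor polynomial $q$ in $1/z$ of high degree. By the minimum principle, $q\in\mathcal P_{\rho'}$ and $R=qY\in\mathcal P^d_{\rho'}$.

*Step 3: The limit.* We have shown that (ii), and hence (iii), holds at every $\rho'\in(\rho,1)$. By (H1), the vectors $a$ stay bounded as $\rho'\downarrow\rho$. Any limit point satisfies (iii) at $\rho$. ∎

Both matrices in (iii) are affine in the real parameters of $a$, so $\rho^\star$ can be computed by bisection over LMIs.

Applying (H1) to $1/q$ and to $u^*Ru$, for a unit $u\in U_j$, gives $\kappa\le T_1^2$. Hence $\rho^\star\ge\rho_{\rm HB}$. Theorem 3 below, applied to the pooled model, gives $\rho^\star\le\rho_{\rm HB}^{1/n}$. Thus $\rho^\star\in(0,1)$, and by Theorem 1 some filter attains it.

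Condition (ii) also explains the cost of coupling. Each diagonal entry of $R$ serves only the modes of its own coordinate, whereas the single function $q$ must serve all $n$ modes.

### B. The effective number of modes

Define

$$\gamma=\max\Big\{\sum_{j=1}^n\sqrt{\operatorname{tr}(W\Pi_j)}\ :\ W\succeq0,\ \operatorname{tr}W=1\Big\}.\tag{7}$$

**Theorem 2 (Optimal time constant).** For a fixed model, as $\kappa\to\infty$,

$$\frac1{1-\rho^\star}=\frac\gamma2\sqrt\kappa+O(1).$$

*Proof.* Let $t=(1-\rho^2)/2$, so that $2/t=2/(1-\rho)+O(1)$. Let $\delta$ be the smallest distance between two modes, with $\delta=2$ if $n=1$. For $a\in\mathbb C^n$, put $N=\|\sum_j|a_j|\Pi_j\|$, which is at least $\max_j|a_j|$.

The terms with $j=l$ in (5) equal $\operatorname{Re}(a_j)\|v_j\|^2/t$. For $j\ne l$ we have $|1-\rho^2z_j\bar z_l|\ge\delta/2$. The terms with $j\ne l$ therefore have total modulus at most $c_0N\sum_{j\ge1}\|v_j\|^2$, where $c_0=4n/\delta$.

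*Lower bound.* Suppose $\Lambda_\rho(a;U)\succeq0$. Let $v_0$ be a unit top eigenvector of $\sum_j|a_j|\Pi_j$, and take $v_j=-te^{-\mathrm i\arg a_j}\Pi_jv_0$. Then (5) gives

$$0\le2+2nt-2tN+tN+c_0nNt^2.$$

Hence $N\le2/t+O(1)$ as $t\to0$.

Take $\rho=\rho^\star$, which tends to $1$. Apply this estimate to $s=1/q$ and to $R$ from Theorem 1. For every $W$ in (7),

$$\sum_j|s(z_j)|\le\frac2t+O(1),\qquad \kappa\sum_j\frac{\operatorname{tr}(W\Pi_j)}{|s(z_j)|}\le\frac2t+O(1).$$

The Cauchy–Schwarz inequality now yields $\gamma\sqrt\kappa\le2/t+O(1)$.

*Upper bound.* By concavity and conjugation symmetry, (7) has a real maximizer $W$. Put $w_j=\operatorname{tr}(W\Pi_j)$. Moving $W$ toward $I/d$ shows that every $w_j$ is positive, because the square root has infinite slope at zero. Moving $W$ toward $vv^*$, for unit vectors $v$, shows that $\sum_j\Pi_j/\sqrt{w_j}\preceq\gamma I$.

We seek $s\in\mathcal P_\rho$ with data $a_j=\sqrt{\kappa w_j}$, and $R\in\mathcal P^d_\rho$ with data $a_j=\sqrt{\kappa/w_j}$. Both data sets are symmetric and have $N\le\gamma\sqrt\kappa$. For large $\kappa$, both satisfy $a_j\ge\max\{1,\epsilon N\}$ with a fixed $\epsilon>0$. By Cauchy–Schwarz,

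$$\Big\|\sum_j(1+a_j)v_j\Big\|^2\le\Big\|\sum_j\frac{(1+a_j)^2}{a_j}\Pi_j\Big\|\sum_ja_j\|v_j\|^2\le(N+3n)\sum_ja_j\|v_j\|^2.$$

After minimization over $v_0$, the form (5) is therefore at least

$$\Big(\frac1t-\frac{c_0}{\epsilon}-\frac{N+3n}2\Big)\sum_ja_j\|v_j\|^2.$$

This is nonnegative when $2/t=\gamma\sqrt\kappa+3n+2c_0/\epsilon$. Lemma 2 then provides $s$ and $R$, and Theorem 1(ii) holds with $q=1/s$. ∎

The frequencies affect only the $O(1)$ term. Since $0\le\operatorname{tr}(W\Pi_j)\le1$, we have $\gamma\ge\nu$, and Cauchy–Schwarz gives $\gamma\le\sqrt{n\nu}$. Three cases illustrate (7).

- For the pooled model, $\gamma=n$.
- If no two coordinates share a mode, then $\gamma=\sqrt{n_1^2+\dots+n_d^2}$, whereas $n=n_1+\dots+n_d$.
- If each coordinate is a constant plus a sinusoid of its own frequency, then $\gamma=1+2\sqrt d$, whereas $n=1+2d$.

## V. Controller Design via Blaschke Products

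We now construct filters in closed form. Suppose $\mathbb C^d$ has an orthonormal basis $\{u_i\}$, closed under conjugation, such that each $U_j$ is spanned by basis vectors. Coordinatewise models have this property. Let $m_i$ be the monic polynomial whose roots are the $z_j$ with $u_i\in U_j$. Its degree $n_i$ again satisfies $\nu=\max_in_i$.

For a monic polynomial $p$ of degree $\ell$ with all roots on the unit circle, define

$$\tilde p(z)=\rho^{2\ell}p(z/\rho^2),\qquad h_p=T_\ell\,\frac{\tilde p-\rho^\ell p}{\tilde p+\rho^\ell p}.$$

**Theorem 3 (Explicit filter).** Let $\rho\in(0,1)$ be the unique solution of (1), and set

$$r_i=1+\frac{T_\nu-1}{T_{n_i}-1}\,(h_{m_i}-1),\qquad C=\sum_i\frac{1-h_mr_i}{L-\mu h_mr_i}\,u_iu_i^*.\tag{8}$$

Then $\rho(C)\le\rho$.

*Proof.* If $|z|=\rho$, then $|z-\rho^2z_j|=\rho|z-z_j|$. Hence $B=\rho^\ell p/\tilde p$ has modulus one on this circle. It has no pole in $\mathbb E_\rho$, and $B(\infty)=\rho^\ell$, so $|B|<1$ on $\mathbb E_\rho$. Therefore $h_p=T_\ell(1-B)/(1+B)$ has positive real part there. It equals $1$ at infinity and $T_\ell$ at the roots of $p$.

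Since $T_\nu\le T_{n_i}$, each $r_i$ is a convex combination of $1$ and $h_{m_i}$. Take $q=1/h_m$ and $R=\sum_ir_iu_iu_i^*$, which are real by conjugation symmetry. At the roots of $m_i$ we have $r_i=T_\nu=\kappa/T_n=\kappa q$. Theorem 1 applies, and (3) becomes (8). ∎

For $\nu=n$, the solution of (1) is $\rho_{\rm HB}^{1/n}$, the value in [2]. As $n\to\infty$, it increases to $\rho_{\rm GD}^{1/\nu}$. This last rate is always available without momentum. Indeed, the same proof with $q=1$ and $T_\nu=\kappa$ achieves it with filters whose denominators are just the $m_i$.

We next show that (8) is optimal or nearly optimal in two cases.

### A. Case: A sampled periodic signal

Let $n=\nu d$ and $x_k^\star=(\varphi_k,\varphi_{k+\nu},\dots,\varphi_{k+(d-1)\nu})$, where $\varphi$ is an arbitrary $n$-periodic sequence. The modes are the $n$th roots of unity. The $u_i$ form the Fourier basis, and $m_i=z^\nu-\eta_i$, where $\eta_i$ runs over the $d$th roots of unity.

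**Proposition 1 (Exact rate).** Under Assumption 3(b), the optimal rate for this model is the solution of (1), for every $\kappa>1$.

*Proof.* Take $q$ and $R$ from Theorem 1 at $\rho^\star$. At the roots of $m_i$ we have $u_i^*Ru_i=\kappa q$. Average the real parts over these roots, and then over $i$. By (H2), the left side averages to at most $T_\nu$, and the right side to at least $\kappa/T_n$. Hence $T_nT_\nu\ge\kappa$ at $\rho^\star$. Theorem 3 gives the reverse inequality. ∎

For $d=2$ and $\nu=1$, this model is that of Example 1 in a different real orthonormal basis. By Theorem 1, cases (a) and (b) then have the same optimal rate. It solves $(1+\rho^2)/(1-\rho)^2=\kappa$, and (8) reduces to (2) with $\beta=\rho^2$ and $\alpha=(1+\rho^2)/L$. For large $\kappa$, the optimal filter thus uses about half of Polyak's stepsize.

### B. Case: A bank of sinusoids

Let $\nu$ be even, put $\theta_i=\pi i/d$, and consider the real coordinatewise model

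$$m_0=z^\nu-1,\qquad m_i=z^\nu-2\cos(\theta_i)z^{\nu/2}+1\quad(1\le i<d).\tag{9}$$

Here $n=\nu d$. When $\nu=2$, coordinate $i\ge1$ is a sinusoid of frequency $\theta_i$ with unknown amplitude and phase.

**Theorem 4 (Loss of acceleration).** Under Assumption 3(a), the optimal rate for (9) satisfies

$$\kappa-\sqrt\kappa\,(1+\ln\sqrt\kappa)\le T_nT_\nu\le\kappa\tag{10}$$

and

$$\kappa\le T_\nu\Big(1+\frac{T_\nu-1}{d}\Big).\tag{11}$$

Consequently, $0.6\min\{\kappa,\sqrt{d\kappa}\}\le T_\nu(\rho^\star)\le\min\{\kappa,\sqrt{d\kappa}\}$. Moreover, for every fixed $\kappa$,

$$\lim_{d\to\infty}\rho^\star=\Big(\frac{\kappa-1}{\kappa+1}\Big)^{1/\nu}.$$

*Proof.* The upper bound in (10) is Theorem 3. For the other bounds, take $q$ and $R=\operatorname{diag}(r_i)$ from Theorem 1 at $\rho=\rho^\star$.

Average these functions over rotations of $z$ by the $(\nu/2)$th roots of unity. This preserves Theorem 1(ii) and produces functions of $z^{\nu/2}$. After replacing $\rho^{\nu/2}$ by $\rho$, we may therefore assume $\nu=2$. Write $T=T_2$ and $s=1/q$.

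*Step 1: One inequality per coordinate.* Let $z_\pm$ be the roots of $m_i$, and define

$$\lambda_\pm=\frac{z_\pm-\rho^2z_\mp}{(1+\rho^2)(z_\pm-z_\mp)},\qquad \Phi_i(f)=\lambda_+f(z_+)+\lambda_-f(z_-).$$

For $f$ with real coefficients, $\Phi_0(f)=\frac12(f(1)+f(-1))$ and

$$\Phi_i(f)=\operatorname{Re}f(e^{\mathrm i\theta_i})+\frac{\cot\theta_i}{T}\operatorname{Im}f(e^{\mathrm i\theta_i})\qquad(i\ge1).$$

Comparing residues and values at $\zeta=\infty$ gives

$$\sum_\pm\lambda_\pm\frac{z_\pm+\zeta}{z_\pm-\zeta}=\frac{1+\rho^4-2\tilde m_i(\zeta)/m_i(\zeta)}{1-\rho^4}.$$

On $|\zeta|=\rho$ we have $|\tilde m_i/m_i|=\rho^2$, so the real part is at least $1/T$. By (4), $\Phi_i(f)\ge1/T$ for all $f\in\mathcal P_\rho$. Since $1/r_i\in\mathcal P_\rho$ and $s=\kappa/r_i$ at $z_\pm$, we obtain

$$T\,\Phi_i(s)\ge\kappa\qquad(0\le i<d).\tag{12}$$

*Step 2: Proof of (10).* On the unit circle, (H2) gives $\operatorname{Re}q\ge1/T_1\ge1/(2T)$, and so $|s|^2\le2T\operatorname{Re}s$. For $i\ge1$, put $\sigma_i=T\operatorname{Re}s(e^{\mathrm i\theta_i})>0$. Then (12) gives $\sigma_i+|\cot\theta_i|\sqrt{2\sigma_i}\ge\kappa$. Hence

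$$\sigma_i\ge\kappa\big(1-\min\{1,b|\cot\theta_i|\}\big),\qquad b=\sqrt{2/\kappa}.$$

Comparison with an integral yields

$$\frac1d\sum_{i=1}^{d-1}\min\{1,b|\cot\theta_i|\}\le\frac2\pi\int_0^{\pi/2}\min\Big\{1,\frac b\theta\Big\}d\theta=\frac{2b}\pi\Big(1+\ln\frac\pi{2b}\Big)\le\frac{1+\ln\sqrt\kappa}{\sqrt\kappa}.$$

By (H2), the mean of $T\operatorname{Re}s$ over the $2d$th roots of unity is at most $TT_{2d}$. This mean equals $\frac1d\big(T\Phi_0(s)+\sum_{i\ge1}\sigma_i\big)$, which proves (10).

*Step 3: Proof of (11).* Form the convex combination

$$\Phi=\frac{(T+d)\Phi_0+T\sum_{i\ge1}\Phi_i}{d(T+1)}.$$

The symmetry $\theta\mapsto\pi-\theta$ shows that $\Phi$ vanishes on odd powers of $1/z$. The sequence $g_\ell=\Phi(z^{-2\ell})$ has period $d$, and $g_0=1$. For $0<\ell<d$, the standard identities

$$\sum_{i=1}^{d-1}\cos2\ell\theta_i=-1,\qquad\sum_{i=1}^{d-1}\cot\theta_i\sin2\ell\theta_i=d-2\ell$$

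give $g_\ell=2\ell/(d(T+1))=(1-\rho^2)\ell/d$.

Put $x=\rho^2$. Using $\sum_\ell\lfloor\ell/d\rfloor x^\ell=x^d/((1-x)(1-x^d))$, we find

$$\sum_{\ell\ge1}g_\ell x^\ell=\frac{x^d}{1-x^d}+(1-x)\sum_{\ell\ge1}\Big(\frac\ell d-\Big\lfloor\frac\ell d\Big\rfloor\Big)x^\ell=\frac{x}{d(1-x)}.$$

Since $g_\ell\ge0$, (12) and (H1) give

$$\frac\kappa T\le\Phi(s)\le1+\frac{2x}{d(1-x)}=1+\frac{T-1}{d}.$$

*Step 4: Consequences.* The quantity $1/T_\ell=\tanh(\frac\ell2\ln\frac1\rho)$ is subadditive in $\ell$, so $T_n\ge\max\{1,T_\nu/d\}$. Thus (10) gives $T_\nu\le\min\{\kappa,\sqrt{d\kappa}\}$. By (11), $\kappa\le T_\nu+T_\nu^2/d$, which gives the lower bound because $0.6+0.6^2<1$. Finally, $\kappa/(1+\kappa/d)\le T_\nu\le\kappa$, so $T_\nu\to\kappa$ as $d\to\infty$. ∎

The benefit of momentum therefore fades as frequencies are added. Once $d\gg\kappa$, no LTI filter does appreciably better than the momentum-free one, although each coordinate on its own is a signal with only $\nu$ modes.

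## VI. Periodic Algorithms

For static quadratics, periodic schedules cannot improve on the best LTI rate [8]. In the present setting they can.

**Proposition 2 (Acceleration without time invariance).** Under Assumption 3(a), for every $\rho>\rho_{\rm HB}^{1/\nu}$ there is a finite-dimensional linear periodic algorithm with worst-case rate at most $\rho$. It evaluates one gradient per step, at its current iterate.

*Proof.* Admissible trajectories form a finite-dimensional, shift-invariant space of bounded sequences, and each is determined by $\nu$ consecutive values. Hence there is a linear map $\mathcal E$ from $(\mathbb R^d)^\nu$ to this space that recovers every trajectory from those values. Let $c$ be its norm with respect to the supremum norms.

The algorithm runs in epochs of $n+\nu K$ steps. During an epoch it holds an admissible prediction $\hat x$, initially zero, with error $e=\hat x-x^\star$.

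For the first $n$ steps it plays $\hat x_k$ and observes $Ae_k$. This sequence obeys the recurrence with characteristic polynomial $m$, so all its later values can be computed. From then on, playing $\hat x_k+y$ reveals $Ay$.

For each of the first $\nu$ times $l$ of the epoch, the algorithm uses $K$ such products to run the Chebyshev iteration on $Ay=Ae_l$, starting from zero. After $p$ iterations, the error is $e_l$ multiplied by a polynomial in $A$ of norm at most $\min\{1,2\rho_{\rm HB}^p\}$ [16]. All Chebyshev iterates thus have norm at most $2\|e\|_\infty$, and the tracking error stays at most $3\|e\|_\infty$.

At the end of the epoch, the algorithm applies $\mathcal E$ to the $\nu$ results and subtracts the outcome from $\hat x$. This multiplies $\|e\|_\infty$ by at most $2c\rho_{\rm HB}^K$. The rate is therefore at most $(2c\rho_{\rm HB}^K)^{1/(n+\nu K)}$, which tends to $\rho_{\rm HB}^{1/\nu}$ as $K\to\infty$. ∎

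For the model (9) with $\nu=2$ and $d\ge\kappa$, every LTI filter has a time constant of order at least $\kappa$, while a periodic algorithm achieves order $\sqrt\kappa$.

## VII. Numerical Illustration

The table evaluates the formulas above for the model (9) with $\nu=2$ and $\kappa=10^4$. Its entries are time constants $1/(1-\rho)$, rounded to two digits.

| $d$ | Pooled, $\rho_{\rm GD}^{1/n}$ | Pooled, $\rho_{\rm HB}^{1/n}$ | Filter (8) | Lower bound (Theorem 4) |
|---|---|---|---|---|
| $10$ | $1.0\times10^5$ | $1.0\times10^3$ | $320$ | $310$ |
| $10^2$ | $1.0\times10^6$ | $1.0\times10^4$ | $1000$ | $970$ |
| $10^4$ | $1.0\times10^8$ | $1.0\times10^6$ | $8300$ | $8000$ |

In each row, the explicit filter is within five percent of the lower bound for all LTI filters.

## VIII. Conclusions

We determined the optimal LTI tracking rate when the modes of the minimizer have known shapes. For large $\kappa$ it is governed by the effective number of modes (7). When many coordinates carry well-spread frequencies, the non-accelerated rate of [1] becomes the limit for LTI filters of any order, and periodic algorithms are faster by a factor of order $\sqrt\kappa$.

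Two cases remain open. We have not treated repeated modes. For shapes that are not coordinatewise, our lower bounds use Hermitian Hessians, so for real symmetric Hessians on $\mathbb R^d$ we have proved only the upper bounds. The latter gap closes when the coordinates are vectors.

**Remark 2 (Vector-valued coordinates).** Suppose each coordinate lies in $\mathbb R^D$ with $D\ge2$, the shapes are $U_j\otimes\mathbb C^D$, and the filter is $C\otimes I_D$. A Hermitian matrix acts on real and imaginary parts as a real symmetric matrix with the same eigenvalues, so the lower bounds of case (b) apply. The sufficiency proof of Theorem 1 applies to $R\otimes I_D$. Case (b) therefore gives the exact rate for these real problems, with arbitrary shapes.
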